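# Semidefinite Programming Beats Pipage Rounding for Max-Cut and Max-Vertex-Cover over Regular Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a weighted graph and a matroid on its nodes, the matroid graph partition (MAT-GP) problem asks for a base $S$ that maximizes a sum $w(S)$ of edge payoffs. Uniform matroids give the usual problems with $|S|=k$. For every matroid, pipage rounding has ratio $1/2$ for Max-Cut and $3/4$ for Max-Vertex-Cover. We give a semidefinite programming (SDP) relaxation and a randomized rounding method that exceed both ratios by a very small absolute constant whenever the matroid has the half-plane property. This includes spanning trees and all regular matroids. We also treat arbitrary matroids and any finite family of non-negative payoffs on two Boolean variables, submodular or not. There a local search comes arbitrarily close to the correlation gap of the family. Assuming the Unique Games Conjecture, every larger constant ratio is NP-hard, even for binary matroids.

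**Key words.** Max-Cut, Max-Vertex-Cover, Max-Not-Cut, regular matroid, half-plane property, performance ratio, semidefinite programming.

# 1 Introduction

Let $G=(V,E)$ be a graph with $n$ nodes and non-negative edge weights $w_{ij}$ of total $W$. Let $M$ be a matroid on $V$, given by an independence oracle. Each edge carries a payoff $f_{ij}:\{0,1\}^2\to[0,1]$. The MAT-GP problem is to find a base $S$ of $M$ that maximizes
$$w(S)=\sum_{(i,j)\in E}w_{ij}\,f_{ij}(\mathbf 1_S(i),\mathbf 1_S(j)).$$
We write $w^*$ for the maximum. In *Dense-Subgraph (DSP)* an edge pays 1 if both ends lie in $S$. In *Max-Cut (MC)* it pays 1 if exactly one end does, in *Max-Not-Cut (MNC)* if both or neither do, and in *Max-Vertex-Cover (MVC)* if at least one does. A polynomial time algorithm has ratio $\alpha$ if its expected value is always at least $\alpha w^*$.

For the constraint $|S|=k$, SDP is known to improve on linear programming. Ageev and Sviridenko [1] obtained $1/2$ for MC and $3/4$ for MVC by pipage rounding. Following Goemans and Williamson [16] and Frieze and Jerrum [15], better ratios were proved by Feige and Langberg [12] and by Han, Ye and Zhang [17]. Ratios of about $0.858$ and $0.929$ are now available for all $k$ [27, 23, 22], with numerically matching Unique Games hardness [6]. For MC with $k=n/2$ the ratio is $0.8776$ [5].

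Less is known for other matroids. For MC, Makarychev, Pittu and Vakilian [22] reach $0.858$ under a constant number of size constraints on disjoint parts, and $1/2$ for a general matroid. For MVC, pipage rounding in the matroid polytope [9] gives $3/4$, and Huang and Sellier [18] give approximation schemes for special matroids in time exponential in the rank. To our knowledge, neither $1/2$ nor $3/4$ has been exceeded by a constant in polynomial time for graphic matroids, where $S$ must be a spanning tree.

Our main contribution is to exceed both for a large class. A matroid has the *half-plane property* (HPP) if the polynomial $\sum_B\prod_{i\in B}\lambda_i$, summed over its bases, has no zero with all $\operatorname{Re}\lambda_i>0$. Uniform matroids and all regular matroids have this property, and it is preserved by minors, duals and direct sums [11]. We prove that MC has ratio $1/2+c$ and MVC has ratio $3/4+c'$ over all HPP matroids (Theorems 2 and 3). The constants $c,c'>0$ are absolute but extremely small.

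The difficulty is the one faced in [17]: the rounded solution must be so nearly feasible that adjusting it costs less than the SDP has gained. There, the constraint $\sum_{i,j}X_{ij}=(2k-n)^2$ controls the fluctuation of $|S|$. A matroid has exponentially many rank inequalities, and a union bound over them is useless. We control all of them by a single linear constraint on $X$, built from covariance matrices of random independent sets.

Some hypothesis on the matroid is needed. For a distribution $\nu$ on $\{0,1\}^2$, let $f(\nu)$ be the mean of $f$, and let $\nu^\otimes$ be the product distribution with the same marginals. The *correlation gap* [2] of a finite family of payoffs is the largest $\gamma\le1$ such that
$$f(\nu^\otimes)\ge\gamma f(\nu)\quad\text{for all }f\text{ in the family and all }\nu. \tag{1}$$
For submodular payoffs, pipage rounding has ratio $\gamma$. We obtain $\gamma-\delta$, for any $\delta>0$, for all payoffs and all matroids (Theorem 4). Assuming the Unique Games Conjecture (UGC) [19], ratio $\gamma+\delta$ is NP-hard even for binary matroids (Theorem 5). A proof of the UGC has been announced in [25].

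| Problem | Threshold $\gamma$ for arbitrary or binary matroids (UGC) | Ratio proved for HPP matroids |
|---|---|---|
| MC | $1/2$ | $1/2+c$ |
| MVC | $3/4$ | $3/4+c'$ |
| MNC | $1/2$ | $1/2-\delta$ |
| DSP | $0$ | none |

Thus, under the UGC, MC and MVC are strictly easier to approximate over regular matroids than over binary ones.

Several of our tools are borrowed. Maximum entropy distributions and their real-rootedness are used for the traveling salesman problem in [4, 26]. Lemma 3(a) is in the spirit of Lück's bound on the number of small eigenvalues of an integer matrix [21]. Truncated Gaussian rounding appears in [10], and local search on a modified objective in [13]. The reduction follows the pattern of [20].

Sections 2 and 3 give the relaxation, the rounding method and their analysis. Sections 4 and 5 derive the ratios for MC and MVC. Sections 6 and 7 treat arbitrary matroids.

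# 2 SDP Relaxation and Rounding Method

Let $P$ be the base polytope of $M$, let $M^*$ be the dual matroid, and let $r_N$ be the rank function of a matroid $N$. Write $x(S)=\sum_{i\in S}x_i$, and let $d_i$ be the weighted degree of node $i$. We use three known facts.

**(F1)** Let $F(x)$ be the expected MC or MVC value when each node $i$ is chosen independently with probability $x_i$. From $x\in P$, pipage rounding finds in polynomial time a base of value at least $F(x)$ [1, 9].

**(F2)** Choose a base $B$ of an HPP matroid with probability proportional to $\prod_{i\in B}\lambda_i$, where $\lambda>0$. Then distinct elements have non-positive covariance. For every set $S$, the number $|B\cap S|$ is distributed as a sum of independent Bernoulli variables [7].

**(F3)** For any matroid, such a base can be sampled in polynomial time up to an exponentially small error [3].

In this section and the next, $M$ has the HPP and the problem is MC. Fix the constants
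$$s=10^{12},\qquad T=9^{s},\qquad \varepsilon=10^{-7}/T,\qquad \eta=\varepsilon^6 .$$
We assume for now that some base $B^*$ has $w(B^*)\ge(1-\eta)W$. Then $\mathbf 1_{B^*}$ lies in the polytope
$$\mathcal C=\Big\{x\in P:\ \sum w_{ij}\,|x_i+x_j-1|\le\eta W\Big\}.$$
Scale the weights so that $\sum_i d_i=1$ and $W=1/2$. Let $b$ denote the all-$\frac12$ vector, in any dimension, and put
$$\|z\|_d^2=\sum_i d_iz_i^2,\qquad \mathcal E(z)=\sum w_{ij}(z_i+z_j)^2\le2\|z\|_d^2 .$$
Then
$$F(b+z)=\frac W2+\|z\|_d^2-\mathcal E(z). \tag{2}$$
So we look for a point of $P$ that is away from $b$ in a direction where $\mathcal E$ is small.

We first isolate the rank inequalities that matter at each scale of the degrees. For $N\in\{M,M^*\}$, $t>0$, $q\in[0,1]^V$ and $S\subseteq V_+:=\{i:d_i>0\}$, let
$$\psi_{N,t}(q,S)=q(S)-r_N(S)-t\sum_{i\in S}\frac1{d_i}.$$
Let $\ell$ be the least integer with $n2^{-\ell}\le\eta$. A *block* is a pair $a=(N,t_a)$ with $t_a\in\{2^{-1},\dots,2^{-\ell}\}$. Let $Z_a\subseteq V_+$ maximize the supermodular function $\psi_a(b+\varepsilon\mathbf 1,\cdot)$.

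For $x\in\mathbb R^V$, let $x^a$ be the restriction to $Z_a$ of $x$ if $N=M$, and of $\mathbf 1-x$ if $N=M^*$. Write $\hat x=(x^a)_a$. On such families of vectors we use the inner product $\langle\xi,\xi'\rangle_A=\sum_at_a\langle\xi_a,\xi'_a\rangle$ and its norm $\|\cdot\|_A$. Put
$$\Omega=\sum_at_a|Z_a|.$$

Next we attach a distribution to each block. For $I\subseteq Z_a$ independent in $N$, let $\beta(I)\ge1$ count the bases of $N|Z_a$ that contain $I$. Given $\theta_a\in\mathbb R^{Z_a}$, let
$$\mu_a(I)=\beta(I)\,e^{\theta_a(I)-\Lambda_a(\theta_a)},$$
where $\Lambda_a$ normalizes the sum to 1. Let $m_a=\nabla\Lambda_a(\theta_a)$ be the mean of $\mathbf 1_I$ under $\mu_a$, let $C_a$ be its covariance matrix, and write $m=(m_a)_a$.

There are at most $3^{|Z_a|}$ nested pairs of subsets of $Z_a$. For $x\in P$, the vector $x^a$ is a convex combination of independent sets. Hence
$$\Lambda_a(0)\le|Z_a|\ln3,\qquad \Lambda_a(\theta_a)\ge\langle\theta_a,x^a\rangle\quad(x\in P). \tag{3}$$

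**Algorithm SDP-MAT**

**1. Centering.** Find the minimizer $\theta=(\theta_a)_a$ of
$$\Psi(\theta)=\sum_at_a\Lambda_a(\theta_a)-\min_{x\in\mathcal C}\langle\theta,\hat x\rangle_A+\frac\eta2\|\theta\|_A^2 .$$
Let $x\in\mathcal C$ minimize $\|m-\hat x\|_A$. If $\|x-b\|_d^2>2\eta$, apply pipage rounding to $x$ and stop.

**2. SDP Solving.** Put $R_a=(\mathrm{Id}+TC_a)^{-1}$ and $\mathcal R(y)=\sum_at_a\|R_a\,y|_{Z_a}\|_2^2$. Identifying quadratic forms with their matrices, find $X$ such that
$$\mathcal E\bullet X\le2\eta,\qquad \mathcal R\bullet X\le\frac{600\,\varepsilon}{s},\qquad X_{ii}=1\ \ (i\in V),\qquad X\succeq0. \tag{4}$$

**3. Randomized Rounding.** Draw a centered Gaussian vector $g$ with covariance $X$. Let $y_i$ be $g_i/10$ truncated to $[-1,1]$, and let $q=b+\varepsilon y$.

**4. Adjusting.** Find $p\in P$ minimizing $\|q-p\|_d$, and apply pipage rounding to $p$. ■

If $\mathcal C$ is empty or (4) is infeasible, the algorithm returns any base. We will see that this does not happen when $B^*$ exists.

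The algorithm runs in polynomial time. The sets $Z_a$ come from submodular minimization. To sample $\mu_a$, draw a base of $N|Z_a$ with weights $1+e^{\theta_{a,i}}$, and keep each of its elements $i$ with probability $e^{\theta_{a,i}}/(1+e^{\theta_{a,i}})$. So (F3) gives $m_a$ and $C_a$ to any inverse polynomial accuracy.

The function $\Psi$ is strongly convex in $\|\cdot\|_A$. Its subgradients are $m-\hat x'+\eta\theta$, where $x'\in\mathcal C$ solves the inner linear program. Its minimizer therefore has entries in $[-1/\eta,1/\eta]$, and the projected subgradient method on this box approximates it. The other steps are convex programs. We analyze exact solutions. The bounds below have constant slack, which absorbs inverse polynomial errors.

# 3 Analysis of the SDP-MAT Algorithm

We begin with the cost of the adjusting step.

**Lemma 1** *Let $|q_i-\frac12|\le\varepsilon$ for all $i$, and let $p\in P$ minimize $\|q-p\|_d$. Then*
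$$\frac12\|q-p\|_d^2\le2\eta+\sum_{a=(N,t_a)}t_a\max_{S\subseteq Z_a}\big(q^a(S)-r_N(S)\big).$$

**Proof.** Put $u_i=d_i(q_i-p_i)$. The point $p$ maximizes $\langle u,\cdot\rangle$ over $P$, so every upper level set of $u$ is tight for $p$. For $t>0$, the sets $S_t=\{u>t\}$ and $S'_t=\{u<-t\}$ lie in $V_+$ and satisfy
$$p(S_t)=r_M(S_t),\qquad(\mathbf 1-p)(S'_t)=r_{M^*}(S'_t).$$
Therefore
$$\frac12\|q-p\|_d^2=\langle u,q-p\rangle-\sum_{i\in V_+}\frac{u_i^2}{2d_i}
=\int_0^\infty\Big(\psi_{M,t}(q,S_t)+\psi_{M^*,t}(\mathbf 1-q,S'_t)\Big)dt .$$
The function $t\mapsto\max_S\psi_{M,t}(q,S)$ is non-increasing, is at most $n$, and vanishes for $t\ge1$. Its integral is thus at most $\eta+\sum_{a}t_a\max_S\psi_a(q,S)$, summed over the blocks of $M$. The same holds for $M^*$ and $\mathbf 1-q$.

It remains to restrict $S$ to $Z_a$. Let $\bar\psi=\psi_a(b+\varepsilon\mathbf 1,\cdot)$. Supermodularity and the choice of $Z_a$ give
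$$\bar\psi(S\cap Z_a)\ge\bar\psi(S)+\bar\psi(Z_a)-\bar\psi(S\cup Z_a)\ge\bar\psi(S).$$
Both $\psi_a(q,\cdot)$ and $\psi_a(\mathbf 1-q,\cdot)$ equal $\bar\psi$ minus a non-negative additive function. So they too do not decrease when $S$ is replaced by $S\cap Z_a$. Finally we drop the term $-t_a\sum_{i\in S}1/d_i$. ■

The next lemma shows that the blocks are small, however uneven the degrees are.

**Lemma 2** *For every node $i$, $\sum_{a:\,i\in Z_a}t_a\le4d_i$. If some $x\in P$ has $\|x-b\|_d^2\le2\eta$, then $\Omega\le20\varepsilon$.*

**Proof.** Deleting $i$ from $Z_a$ raises $\bar\psi$ by at least $t_a/d_i-\frac12-\varepsilon$. So $t_a\le d_i$ for $i\in Z_a$. Summing a geometric series for each of $M$ and $M^*$ gives the first claim.

Since $\bar\psi(Z_a)\ge\bar\psi(\emptyset)=0$ and $r_N(Z_a)\ge x^a(Z_a)$,
$$\varepsilon|Z_a|\le\sum_{i\in Z_a}\Big(2\varepsilon-\frac{t_a}{d_i}\Big)+\sum_{i\in Z_a}\Big|x_i-\frac12\Big| .$$
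Multiply by $t_a$ and sum over $a$. A term of the first sum is at most $2\varepsilon$, and it is positive only if $t_a<2\varepsilon d_i$. For fixed $i$, these $t_a$ add up to at most $8\varepsilon d_i$. Hence
$$\varepsilon\Omega\le16\varepsilon^2+4\sum_id_i\Big|x_i-\frac12\Big|\le16\varepsilon^2+4\sqrt{2\eta}\le20\varepsilon^2 .$$
■

The half-plane property enters in the following lemma. Part (a) says that $R_a$ nearly annihilates the direction from the mean to any independent set that is not too improbable. Part (b) says that a short step is nearly feasible in any direction that $R_a$ nearly annihilates.

**Lemma 3** *Fix a block $a$ and any $\theta_a$, and omit the index $a$.*

*(a) If $I\subseteq Z$ is independent in $N$ and $D=\Lambda(\theta)-\theta(I)$, then*
$$\|R(\mathbf 1_I-m)\|_2^2\le\frac{2D+|Z|}{s}.$$

*(b) For every $y\in[-1,1]^Z$ and $S\subseteq Z$,*
$$m(S)+\varepsilon y(S)-r_N(S)\le\varepsilon\|Ry\|_1+\frac{\varepsilon^2T|Z|}4 .$$

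**Proof.** Add to $N|Z$ a parallel copy of each element. This substitutes $\lambda_i+\lambda'_i$ for $\lambda_i$ in the polynomial, so it preserves the HPP. Give the original elements weights $e^{\theta_i}$ and the copies weight 1. For the random base $B$ of (F2), the set $B\cap Z$ has distribution $\mu$.

It follows that $c_{ij}:=-C_{ij}\ge0$ for $i\ne j$. Since $|B|$ is constant, $c_i:=\sum_{j\in Z}C_{ij}$ is minus the total covariance of $i$ with the copies, so $c_i\ge0$. Thus
$$u^TCu=\sum_{i<j}c_{ij}(u_i-u_j)^2+\sum_ic_iu_i^2,\qquad \sum_{i<j}c_{ij}+\sum_ic_i\le\operatorname{tr}C\le\frac{|Z|}4 . \tag{5}$$
For $S\subseteq Z$, the count $Y=|B\cap S|$ has mean $m(S)$ and variance $v(S):=\mathbf 1_S^TC\mathbf 1_S$. It is a sum of at most $r_N(S)$ independent Bernoulli variables with positive parameters $\pi_k$. Hence
$$v(S)=\sum_k\pi_k(1-\pi_k)\le\sum_k(1-\pi_k)\le r_N(S)-m(S). \tag{6}$$

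(a) Put $y=\mathbf 1_I-m$. A centered variable $\xi$ with $|\xi|\le1$ satisfies $\mathrm E[e^{\pm s\xi}]\le\exp(e^s\operatorname{Var}\xi)$. Since $\mu(I)\ge e^{-D}$,
$$e^{-D\pm s\,y(S)}\le\mathrm E\big[e^{\pm s(Y-m(S))}\big]\le\exp\big(e^sv(S)\big).$$
Therefore
$$|y(S)|\le\frac{D+e^sv(S)}s\qquad\text{for all }S\subseteq Z. \tag{7}$$
Let $u=Ry$, so that $y=u+TCu$. At a coordinate where $|u_i|$ is largest, $u_i(Cu)_i\ge0$, because all $c_{ij}$ and $c_i$ are non-negative. So $\|u\|_\infty\le\|y\|_\infty\le1$.

Apply (7) to the sets $\{u>\tau\}$ and $\{u<-\tau\}$, and integrate over $0<\tau<1$. With (5) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
\langle u,y\rangle&\le\frac{2D}s+\frac{e^s}s\Big(\sum_{i<j}c_{ij}|u_i-u_j|+\sum_ic_i|u_i|\Big)\\
&\le\frac{2D}s+\frac{e^s}{2s}\sqrt{|Z|\cdot u^TCu}\\
&\le\frac{2D+|Z|}s+\frac{e^{2s}}{16s}\,u^TCu .
\end{aligned}$$
The left side equals $\|u\|_2^2+T\,u^TCu$, and $T\ge e^{2s}$. This proves (a).

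(b) Again let $u=Ry$. Since $C\succeq0$,
$$\varepsilon y(S)=\varepsilon u(S)+\varepsilon T\,\mathbf 1_S^TCu\le\varepsilon\|u\|_1+v(S)+\frac{\varepsilon^2T^2}4u^TCu .$$
Now use (6) and $T\,u^TCu\le\langle u,y\rangle\le\|y\|_2^2\le|Z|$. ■

**Lemma 4** *If the algorithm does not stop in Step 1, then $\Omega\le20\varepsilon$, $\|m-b\|_A\le4\varepsilon^3$, and (4) is feasible.*

**Proof.** Lemma 2 bounds $\Omega$. Let $I_a=Z_a\cap B^*$ for the blocks of $M$, and $I_a=Z_a\setminus B^*$ for those of $M^*$. Put $D_a=\Lambda_a(\theta_a)-\theta_a(I_a)$, which is non-negative by (3). Since $\mathbf 1_{B^*}\in\mathcal C$,
$$\sum_at_aD_a+\frac\eta2\|\theta\|_A^2\le\Psi(\theta)\le\Psi(0)\le\Omega\ln3. \tag{8}$$
Optimality of $\theta$ gives $m-\hat x'+\eta\theta=0$ for some $x'\in\mathcal C$. So the point $x$ of Step 1 satisfies
$$\|m-\hat x\|_A\le\eta\|\theta\|_A\le\sqrt{2\eta\,\Omega\ln3}\le\sqrt\eta .$$
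By Lemma 2, $\|\hat x-b\|_A\le2\|x-b\|_d\le2\sqrt{2\eta}$. Together these give $\|m-b\|_A\le4\sqrt\eta=4\varepsilon^3$.

Let $\sigma=2\cdot\mathbf 1_{B^*}-\mathbf 1$. Then $\mathcal E(\sigma)\le4\eta W=2\eta$. Also $\sigma|_{Z_a}=\pm2(\mathbf 1_{I_a}-b)$, and each $R_a$ is a contraction. By Lemma 3(a) and (8),
$$\mathcal R(\sigma)\le8\sum_at_a\frac{2D_a+|Z_a|}s+8\|m-b\|_A^2\le\frac{26\,\Omega}s+128\varepsilon^6\le\frac{521\,\varepsilon}s .$$
Thus $X=\sigma\sigma^T$ satisfies (4). ■

**Theorem 1** *Let $M$ have the HPP, and suppose that some base cuts edges of weight at least $(1-\eta)W$. Then Algorithm SDP-MAT returns a base whose expected cut weight is at least $(\frac12+\eta)W$.*

**Proof.** Every $x\in\mathcal C$ has $\mathcal E(x-b)\le\eta W$. If the algorithm stops in Step 1, then (2) gives $F(x)\ge W/2+2\eta-\eta W$, and we are done by (F1).

Otherwise Lemma 4 applies. Each $g_i$ is standard normal, so
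$$\mathrm E[(y_i-g_i/10)^2]\le e^{-50}/100,\qquad \mathrm E[y_i^2]\ge0.009 .$$
Truncation is odd and 1-Lipschitz, so $|y_i+y_j|\le|g_i+g_j|/10$. From (4) we get
$$\mathrm E[\mathcal E(y)]\le\eta,\qquad
\mathrm E[\mathcal R(y)]\le\frac2{100}\cdot\frac{600\,\varepsilon}s+\frac{2\,\Omega\, e^{-50}}{100}\le\frac{13\,\varepsilon}s .$$
We have $q^a=m_a\pm\varepsilon y|_{Z_a}+(b-m_a)$. Lemma 1, Lemma 3(b) and the Cauchy–Schwarz inequality give
$$\begin{aligned}
\frac12\|q-p\|_d^2&\le2\eta+\sum_at_a\Big(\|m_a-b\|_1+\varepsilon\|R_a\,y|_{Z_a}\|_1+\frac{\varepsilon^2T|Z_a|}4\Big)\\
&\le2\eta+\sqrt\Omega\,\|m-b\|_A+\varepsilon\sqrt{\Omega\,\mathcal R(y)}+\frac{\varepsilon^2T\Omega}4 .
\end{aligned}$$
Taking expectations,
$$\frac12\mathrm E\|q-p\|_d^2\le2\varepsilon^6+4\varepsilon^3+\varepsilon^2\sqrt{260/s}+5T\varepsilon^3\le2\cdot10^{-5}\varepsilon^2 .$$
Write $p-b=\varepsilon y+\rho$, where $\rho=p-q$. Then
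$$\|p-b\|_d^2\ge\frac{\varepsilon^2}2\|y\|_d^2-\|\rho\|_d^2,\qquad \mathcal E(p-b)\le2\varepsilon^2\mathcal E(y)+4\|\rho\|_d^2 .$$
By (2),
$$\mathrm E[F(p)]-\frac W2\ge(0.0045-0.0002-2\eta)\,\varepsilon^2\ge0.004\,\varepsilon^2\ge\eta W .$$
The theorem follows from (F1). ■

# 4 Approximation of MC

We now remove the assumption that almost all edges can be cut.

**Theorem 2** *MC over matroids with the HPP has a randomized polynomial time algorithm with ratio $\frac12+c$, where $c=\eta/40$.*

**Proof.** Put $u_{ij}(x)=x_i+x_j-1$ and
$$Q(x)=\sum w_{ij}\big(1-u_{ij}(x)^2\big).$$
This function is concave and equals the cut weight at integral points. Since $4x_ix_j\le(x_i+x_j)^2$, we have $F\ge Q/2$. Compute a maximizer $x^0$ of $Q$ over $P$. If $Q(x^0)\ge(1+\eta/10)w^*$, pipage rounding of $x^0$ has ratio at least $\frac12+\eta/20$.

Otherwise let $B^*$ be an optimal base. Expanding $Q$ at its maximizer gives
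$$\sum w_{ij}\big(u_{ij}(\mathbf 1_{B^*})-u_{ij}(x^0)\big)^2\le Q(x^0)-w^*\le\frac{\eta\, w^*}{10}.$$
Let $E_0$ be the set of edges with $|u_{ij}(x^0)|<1/2$. The number $u_{ij}(\mathbf 1_{B^*})$ is $0$ on the edges cut by $B^*$ and $\pm1$ on the others. So $E_0$ differs from the cut of $B^*$ in edges of weight at most $0.4\eta\,w^*$.

Hence $E_0$ has weight at least $(1-0.4\eta)w^*$, and $B^*$ cuts at least a $1-\eta$ fraction of this weight. Theorem 1, applied to $(V,E_0)$, yields expected value at least
$$\Big(\frac12+\eta\Big)(1-0.4\eta)\,w^*\ge\Big(\frac12+\frac\eta2\Big)w^* .$$
We compute both bases and return the better one. ■

# 5 Approximation of MVC

Let $\operatorname{cut}(S)$ be the cut weight of $S$. For MVC,
$$w(S)=\frac{d(S)+\operatorname{cut}(S)}2 . \tag{9}$$
We pass to a face of $P$ on which $d(S)$ is almost constant, and apply Theorem 2 there.

**Theorem 3** *There is an absolute constant $c'>0$ such that MVC over matroids with the HPP has a randomized polynomial time algorithm with ratio $\frac34+c'$.*

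**Proof.** Let $\zeta=c/4$ and $\kappa=c^2/64$. Let $B^*$ be optimal, and let $B^\circ$ be a base maximizing $d(\cdot)$. The algorithm returns the better of the two bases described below.

**Case 1.** $d(B^\circ)\ge(1+\kappa)w^*$. Let $h(\xi)=\xi-\xi^2/4$. Then $F(x)\ge\sum w_{ij}h(x_i+x_j)$. We maximize this concave lower bound over $P$ and apply pipage rounding.

For $\xi,\xi'\in\{0,1,2\}$ and $\kappa\le1/4$, a check of the three values of $\xi$ shows that
$$h\big((1-\kappa)\xi+\kappa\xi'\big)\ge\frac{\kappa\,\xi'}2+\Big(\frac34-\frac\kappa2-\frac{\kappa^2}4\Big)\min(1,\xi).$$
So at the point $(1-\kappa)\mathbf 1_{B^*}+\kappa\mathbf 1_{B^\circ}$ the lower bound is at least
$$\frac\kappa2\,d(B^\circ)+\Big(\frac34-\frac\kappa2-\frac{\kappa^2}4\Big)w^*\ge\Big(\frac34+\frac{\kappa^2}4\Big)w^* .$$

**Case 2.** $d(B^\circ)<(1+\kappa)w^*$. We have $w^*\le d(B^*)\le d(B^\circ)$, and (9) gives $\operatorname{cut}(B^*)\ge(1-\kappa)w^*$. Put
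$$H_\tau=\{i:d_i>\tau\},\qquad \operatorname{def}(\tau)=r_M(H_\tau)-|B^*\cap H_\tau| .$$
By the greedy algorithm,
$$\int_0^\infty\operatorname{def}(\tau)\,d\tau=d(B^\circ)-d(B^*)\le\kappa w^* .$$
Choose $\phi$ uniformly in $[0,1)$, and let $\tau_j=e^{\zeta(j+\phi)}$ for $j\in\mathbb Z$. A change of variables gives
$$\mathrm E\sum_j\tau_j\operatorname{def}(\tau_j)\le\frac{\kappa w^*}\zeta .$$
Let $M'$ be the direct sum of $M/V_+$ and the minors $M_j=(M|H_{\tau_j})/H_{\tau_{j+1}}$. It has the HPP. Its bases are the bases of $M$ that meet every $H_{\tau_j}$ in $r_M(H_{\tau_j})$ elements. Each such base $B$ has $|B\cap H_\tau|\ge r_M(H_{e^\zeta\tau})$ for all $\tau>0$. Hence
$$d(B)\ge e^{-\zeta}d(B^\circ)\ge(1-\zeta)w^* .$$

The part of $B^*$ in $M_j$ has rank at least $|B^*\cap H_{\tau_j}|-r_M(H_{\tau_{j+1}})$ there. It therefore becomes a base of $M_j$ after at most $\operatorname{def}(\tau_{j+1})$ deletions and $\operatorname{def}(\tau_j)$ additions. Each node involved has degree at most $\tau_{j+1}\le2\tau_j$. So $M'$ has a base whose cut weight is at least $\operatorname{cut}(B^*)-3\sum_j\tau_j\operatorname{def}(\tau_j)$. In expectation this is at least $(1-c/4)w^*$.

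Apply Theorem 2 to $M'$. By (9), the resulting base has expected value at least
$$\frac12\Big(1-\zeta+\Big(\frac12+c\Big)\Big(1-\frac c4\Big)\Big)w^*\ge\Big(\frac34+\frac c4\Big)w^* .$$
Thus $c'=\kappa^2/8$ suffices. ■

# 6 Approximation of MNC and Other Payoffs over Arbitrary Matroids

Now let $M$ be any matroid. The payoffs come from a fixed finite family of rational functions $f:\{0,1\}^2\to[0,1]$ with correlation gap $\gamma$. Extend each $f$ bilinearly to $[0,1]^2$, and put
$$\Delta=f(11)+f(00)-f(10)-f(01).$$
If $\nu$ has marginals $p=(p_1,p_2)$, then
$$f(\nu^\otimes)=f(p),\qquad f(\nu)=f(p)+\Delta(\nu_{11}-p_1p_2). \tag{10}$$

The lower bounds on $F$ in Sections 4 and 5 give $\gamma\ge1/2$ for MC and $\gamma\ge3/4$ for MVC. Equality holds at the uniform distribution on $\{10,01\}$. Negating a variable does not change $\gamma$, so $\gamma=1/2$ for MNC and $\gamma=3/4$ for Max-2SAT. For DSP, distributions on $\{00,11\}$ show that $\gamma=0$.

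Pipage rounding fails when $\Delta>0$, because one exchange may move the two ends of an edge in opposite directions. We charge for this event in the function
$$K(x,z)=\frac{f(z_1,x_2)+f(x_1,z_2)}2-\frac{\max(\Delta,0)}2\,\big[\{x,z\}=\{10,01\}\big].$$
Here $x,z\in\{0,1\}^2$, and the bracket is an indicator.

**Lemma 5** *For every $\nu$ one can compute $\lambda\in[-\frac32,\frac32]^2$ such that, for all $x\in\{0,1\}^2$,*
$$\mathrm E_{z\sim\nu}\big[K(x,z)+\langle\lambda,z-x\rangle\big]\ge\gamma f(\nu).$$

**Proof.** It suffices to find an affine function $L$ with $L(x)\le\mathrm E_{z\sim\nu}K(x,z)$ on $\{0,1\}^2$ and $L(p)\ge\gamma f(\nu)$. We then take $\lambda=\nabla L$. Let
$$L_0(x)=\frac{f(p_1,x_2)+f(x_1,p_2)}2 .$$
If $\Delta\le0$, take $L=L_0$ and use (1).

Suppose $\Delta>0$. After negating both variables if necessary, we have $\nu_{11}\le\nu_{00}$. Since $[x=10]\le x_1$ and $[x=01]\le x_2$, the function
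$$L(x)=L_0(x)-\frac\Delta2(\nu_{01}x_1+\nu_{10}x_2)$$
is a minorant. With $\bar p=(p_1+p_2)/2$, (10) gives
$$L(p)=f(\nu)-\Delta\,\nu_{11}(1-\bar p).$$
If $\nu_{11}=0$, we are done. Otherwise let $\omega=\nu_{11}+\nu_{00}$ and $\tau=\nu_{11}/\omega\le\frac12$. Then $\bar p=\omega\tau+(1-\omega)/2\ge\tau$.

Let $\nu'$ be $\nu$ conditioned on $\{00,11\}$. Applied to $\nu'$, (1) and (10) say that $\Delta\tau(1-\tau)\le(1-\gamma)f(\nu')$. Therefore
$$\Delta\,\nu_{11}(1-\bar p)\le\omega\Delta\tau(1-\tau)\le(1-\gamma)\,\omega f(\nu')\le(1-\gamma)f(\nu).$$
The bound on $\lambda$ follows from $0\le f\le1$ and $\Delta\le2$. ■

**Theorem 4** *For every $\delta>0$, MAT-GP over arbitrary matroids has a polynomial time algorithm with ratio $\gamma-\delta$.*

**Proof.** Write $x_e(B)\in\{0,1\}^2$ for the pattern of a base $B$ on the edge $e$, and let $\xi>0$. The algorithm runs for $\lceil\xi^{-2}\rceil$ rounds. Each edge $e$ runs its own copy of the multiplicative weights method [14] on the four patterns. In each round this supplies a distribution $\nu_e$, and Lemma 5 supplies $\lambda_e$.

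We then perform single exchanges until we reach a base $B$ at which no exchange raises
$$\Phi(B)=\sum_ew_e\Big(\frac12f_e(x_e(B))+\langle\lambda_e,x_e(B)\rangle\Big)$$
by more than $\xi W/n$. This takes $O(n/\xi)$ exchanges. With $x_e=x_e(B)$, the pattern $z$ of edge $e$ receives the reward
$$\rho_e(z)=\gamma f_e(z)-K_e(x_e,z)-\langle\lambda_e,z-x_e\rangle\in[-5,5].$$
By Lemma 5, the mean reward under $\nu_e$ is at most 0. The regret bound [14] then shows that the average of $\rho_e(z)$ over the rounds is at most $O(\xi)$, for every $e$ and $z$.

Let $B^*$ be optimal and $z_e=x_e(B^*)$. By Brualdi's theorem [8], there is a bijection $\pi:B^*\setminus B\to B\setminus B^*$ such that every $B_i=B+i-\pi(i)$ is a base. We claim that
$$f_e(x_e)+\frac12\sum_i\big(f_e(x_e(B_i))-f_e(x_e)\big)\ge K_e(x_e,z_e).$$
If no exchange touches both ends of $e$, the left side is the first term of $K_e$. Otherwise $\{x_e,z_e\}=\{10,01\}$, and the left side is that term minus $\Delta/2$. This proves the claim.

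Also $\sum_i(x_e(B_i)-x_e)=z_e-x_e$. Summing $\Phi(B_i)-\Phi(B)\le\xi W/n$ over $i$, we obtain
$$w(B)\ge\gamma w^*-\sum_ew_e\rho_e(z_e)-\xi W .$$
Hence the best base of all rounds has value at least $\gamma w^*-O(\xi)W$.

Before starting, delete every edge that pays 0 on all bases, which the oracle can test. Then $w^*=\Omega(W/|E|)$, with a constant depending only on the family. So $\xi=\Theta(\delta/|E|)$ suffices. ■

# 7 Hardness for Binary Matroids

A unique game is a bipartite graph with a permutation $\pi_{uv}$ of $\{1,\dots,L\}$ on each edge $uv$. A labeling satisfies the edge if $\pi_{uv}$ maps the label of $u$ to that of $v$. The UGC states that for each $\delta_0>0$ there is an $L$ for which it is NP-hard to distinguish games of value at least $1-\delta_0$ from games of value at most $\delta_0$.

We first build a matroid of constant size. Fix a rational $p\in(0,1)$, and let $\mu$ be the $p$-biased product measure on $\{0,1\}^L$. Let $y^{j}$ be $y$ with its $j$-th coordinate set to 1. For a suitable integer $n_0$, place $n_0\mu(x)$ *elements* at each point $x$, and $n_0p\mu(y)$ *slots* at each point $y$. Join every slot at $y$ to all elements at $y^1,\dots,y^L$.

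Let $D_j$ be the set of elements at points with $x_j=1$. For such an $x$, the two points $y$ with $y^j=x$ hold exactly $n_0\mu(x)$ slots together. So $D_j$ has a perfect matching with the slots.

Form a matrix with one row per slot and one column per element, and put a separate indeterminate in each joined position. The $L$ determinants belonging to the sets $D_j$ are non-zero polynomials. Over a large enough field $GF(2^e)$, some substitution keeps all of them non-zero. Now replace each entry by its $e\times e$ multiplication matrix over $GF(2)$. This multiplies $n_0$ by $e$ and gives a binary matroid $M(p)$ with two properties:

- every $D_j$ is a base;
- every base has a perfect matching with the slots, since its determinant is non-zero.

Given a base, fix such a matching. Label each slot at $y$ by an index $j$ such that its partner lies at $y^j$. Let $\varphi_j(y)$ be the fraction of the slots at $y$ with label $j$. Let $g(x)$ be the fraction of the elements at $x$ that belong to the base. Then $\sum_j\varphi_j=1$, and for every function $h$,
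$$\mathrm E_\mu[(g-p)h]=p\sum_j\mathrm E_{y\sim\mu}\big[\varphi_j(y)\big(h(y^j)-h(y)\big)\big]. \tag{11}$$
In particular $\mathrm E[g]=p$. These relations are preserved by permuting coordinates and by averaging pairs $(g,\varphi)$.

**Lemma 6** *Let $\varphi_j\ge0$ and $\sum_j\varphi_j=1$, and suppose that (11) holds. Let $h$ be the part of $g-p$ of degree at most $k$. Then*
$$\|h\|_2\le C(p,k)\,\big(\max_j\mathrm E[\varphi_j]\big)^{1/4},$$
*where $C(p,k)$ does not depend on $L$.*

**Proof.** Let $q_j=\mathrm E[\varphi_j]$, and let $\partial_jh$ be the discrete derivative in coordinate $j$. Bonami's inequality [24, Chapter 9] gives $\|\partial_jh\|_4\le A^k\|\partial_jh\|_2$ with $A=A(p)$. Moreover, $\sum_j\|\partial_jh\|_2^2\le k\|h\|_2^2/(p(1-p))$. By (11) and the inequalities of Hölder and Cauchy–Schwarz,
$$\|h\|_2^2\le\sum_jq_j^{3/4}\|\partial_jh\|_4\le A^k\Big(\sum_jq_j^{3/2}\Big)^{1/2}\sqrt{\frac k{p(1-p)}}\;\|h\|_2 .$$
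Since $\sum_jq_j=1$, we have $\sum_jq_j^{3/2}\le(\max_jq_j)^{1/2}$. ■

**Theorem 5** *Assume the UGC. For every finite family of payoffs with $\gamma<1$ and every $\delta>0$, it is NP-hard to approximate MAT-GP with ratio $\gamma+\delta$. This holds even if $G$ is bipartite and $M$ is a direct sum of binary matroids of constant size.*

**Proof.** By continuity, there are a payoff $f$ and a rational $\nu$ of full support with $f(\nu^\otimes)<(\gamma+\delta/2)f(\nu)$. Let $p_1,p_2$ be the marginals of $\nu$. Given a unique game, take one copy of $M(p_1)$ and one of $M(p_2)$ for each right vertex $v$. Let $M$ be their direct sum.

All edges of $G$ have payoff $f$. The weight of an edge is its probability in the following experiment, where $\xi>0$ is a small rational.

1. Take the left end $u$ of a random edge of the game, and two independent random neighbors $v_1,v_2$ of $u$.
2. Draw $x,x'\in\{0,1\}^L$ with the pairs $(x_j,x'_j)$ independent and distributed as $\nu$. Then resample each $x_j$ from its marginal, independently with probability $\xi$.
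3. Permute the coordinates of $x$ by $\pi_{uv_1}$ and those of $x'$ by $\pi_{uv_2}$. Join a random element at the first point, in the copy of $M(p_1)$ for $v_1$, to a random element at the second point, in the copy of $M(p_2)$ for $v_2$.

Suppose that the game has value at least $1-\delta_0$. In both copies for $v$, choose $D_j$, where $j$ is the label of $v$. This base has value at least $f(\nu)-2\delta_0-\xi$.

Suppose that the game has value at most $\delta_0$, and take any base. For each $u$, average the pairs $(g,\varphi)$ of the first copies over the neighbors of $u$, after undoing the permutations. Call the result $(g_u,\varphi_u)$. Define $g'_u$ in the same way from the second copies.

Label each $v$ at random, using $j$ with probability $\mathrm E[\varphi_j]$ from its first copy, and label each $u$ optimally. This shows that
$$\mathrm E_u\max_j\mathrm E[\varphi_{u,j}]\le\delta_0 .$$
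The functions $g_u$ and $g'_u$ have means $p_1$ and $p_2$. By (10), the value of the base is
$$f(\nu^\otimes)+\Delta\cdot\mathrm E_u\,\mathrm E_{x,x'}\big[(g_u(x)-p_1)\,g'_u(x')\big].$$
Averaging over the resampling multiplies the degree $i$ part of $g_u$ by $(1-\xi)^i$. By the Cauchy–Schwarz inequality, Lemma 6 and concavity, the value is at most
$$f(\nu^\otimes)+2\,C(p_1,k)\,\delta_0^{1/4}+2(1-\xi)^k .$$
Choose $\xi$ small, then $k$ large, then $\delta_0$ small. The quotient of the two bounds is then below $\gamma+\delta$. ■

# 8 Final Remarks

Theorems 2 and 3 are qualitative. Their constants are tiny because $T$ in Lemma 3 is exponential in the required accuracy. We have not determined the best ratios for spanning trees, and for the single constraint $|S|=k$ the known algorithms remain far better.

We do not know whether the ratio $1/2$ for MNC can be exceeded over regular matroids. It would also be interesting to decide whether pipage rounding can be beaten on every proper minor-closed class of binary matroids. Theorems 2 and 5 settle this for the regular matroids and, under the UGC, for the whole class.
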